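# The Price of Parallel Sampling: Tight Time–Space Trade-offs for Simulating Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Ren, Ying and Rotskoff [1] simulate the reverse SDE of a diffusion model in $\mathrm{poly}\log d$ rounds of score evaluations, using $\widetilde O(d^2)$ space. We determine how much of this space is needed. We construct isotropic, strongly log-concave targets whose scores are $2$-Lipschitz at every noise level. On these targets, any solver making $n\le cd$ *exact* score queries leaves a Girsanov residual $\Omega(d/n)$ and misses the endpoint of the SDE by $\Omega(\sqrt d\,n^{-3/2})$, even if it knows the whole Wiener process. The path-space KL guarantee behind [1] therefore forces $\text{time}\times\text{space}=\Omega(d^2)$ for every causal solver. If only the endpoint must be reproduced, the optimal product is $\widetilde\Theta(d^{4/3})$, and we attain it in $O(\log d/\log\log d)$ rounds. For both tasks, parallel sampling is exponentially faster than every sequential solver. The bounds concern simulating the SDE from its noise, as opposed to sampling its final law by other means.

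## 1 Introduction

Diffusion models [2, 3] generate data by integrating a stochastic differential equation (SDE) whose drift is a learned score. Score evaluations dominate the cost, and standard integrators perform them one after another. Parallel samplers [4] fix the noise in advance and refine the whole trajectory by Picard iteration. For Lipschitz learned scores, the algorithm PIADM-SDE of [1] needs $\widetilde O(\log^2d)$ rounds of $\widetilde O(d)$ evaluations each, hence $\widetilde O(d^2)$ space. Zhou and Sugiyama [5] reduced the number of rounds to $\widetilde O(\log d)$ with the same space. Samplers built on the probability flow ODE use fewer evaluations [1, 6, 7], but they no longer follow the SDE.

Existing lower bounds do not say whether this exchange of time for space is necessary. Xun and Price [8] prove that sampling can require $\widetilde\Omega(\sqrt d)$ queries. This rises to $\Omega(d)$ when the output error must be comparable to the score error [9]. Kou and Wang [10] prove an $\widetilde\Omega(d^{1/3})$ bound on rounds. These three results hide random codes behind an inexact oracle, and their instances lie outside the $O(1)$-Lipschitz regime of [1]. Dogariu [11] treats well-conditioned targets, but with the gradient of the unsmoothed potential as the oracle. The lower bounds on path-space error in [12, 13] apply to a fixed discretization or to Gaussian transition kernels.

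We prove polynomial lower bounds inside the regime of [1], with exact scores at all noise levels and no restriction on where the solver queries them. To our knowledge, they give **the first proof that Picard parallelization of a smooth diffusion model is exponentially faster than all sequential solvers**. Table 1 summarizes the results.

| Work | Bound | Measure | Time and space |
|---|---|---|---|
| [1, Theorem 3.3] | upper | KL between path laws | time $\widetilde O(\log^2 d)$, space $\widetilde O(d^2)$ |
| [5, Theorem 5.4] | upper | KL between final laws | time $\widetilde O(\log d)$, space $\widetilde O(d^2)$ |
| **Corollary 3.2** | lower | KL between path laws | time $\times$ space $=\Omega(d^2)$ |
| **Theorem 3.3** | lower | pathwise endpoint error | time $\times$ space $=\Omega(d^{4/3})$ |
| **Theorem 3.6** | upper | pathwise endpoint error | time $O(\frac{\log d}{\log\log d})$, space $\widetilde O(d^{4/3})$ |

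*Table 1: The cost of the SDE implementation at constant accuracy.*

### 1.1 Contributions

- The $\widetilde O(d^2)$ space of PIADM-SDE is optimal, up to logarithms, among causal solvers with polylogarithmic time and the same path-space guarantee. Higher-order schemes, adaptive grids and Jacobian–vector products do not lower the exponent.
- Reproducing the endpoint to accuracy $\delta\in[1/d,1]$ takes $\widetilde\Theta(d^{1/3}\delta^{-2/3})$ queries. The upper bound tolerates score error and assumes bounds only on first derivatives of the scores.
- On the same hard targets, the probability flow ODE can be solved with $O(d^\alpha)$ queries for every $\alpha>0$. Its advantage over the SDE is therefore intrinsic.

## 2 Preliminaries

This section fixes the dynamics, the accuracy criteria and the cost model.

### 2.1 Diffusion Models

Let $p_s$ be the law at time $s$ of the process $\mathrm dx_s=-\frac12x_s\,\mathrm ds+\mathrm dw_s$ started from $p_0$. Throughout, the horizon is $T\ge3$, the early stopping time is $\eta\in(0,1]$, and $\bar T=T-\eta$. We work with the relative score
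$$r_t(x)=\nabla\log p_{T-t}(x)+x,$$
which carries the same information as the score. The reverse SDE is
$$\mathrm dy_t=\big(-\tfrac12y_t+r_t(y_t)\big)\mathrm dt+\mathrm dw_t,\qquad y_0\sim\mathcal N(0,I_d),\quad t\in[0,\bar T].\tag{2.1}$$
We write $\bar x$ for the solution started from $p_T$, so that $\bar x_t\sim p_{T-t}$, and $\mathsf P$ for its path law. The probability flow ODE is $\dot y_t=\frac12r_t(y_t)$.

Let $g_t=e^{-t/2}y_0+\int_0^te^{-(t-s)/2}\mathrm dw_s$, a stationary Ornstein–Uhlenbeck process. Then
$$y_t=g_t+\int_0^te^{-(t-s)/2}r_s(y_s)\,\mathrm ds.\tag{2.2}$$

### 2.2 Parallel Sampling

Picard methods draw $(y_0,w)$ once and solve (2.2) by fixed-point iteration. We allow any other way of solving it.

**Definition 2.1 (Solvers).** A *solver* is a measurable, possibly randomized algorithm. It receives $y_0$ and the entire path $w$, and queries $r_t(x)$ at adaptively chosen pairs $(t,x)$. Its other computation is unrestricted.

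An *endpoint solver* returns an approximation $\widehat y$ of $y_{\bar T}$. A *path solver* returns $u\in L^2([0,\bar T];\mathbb R^d)$, which defines a path and its *residual*:
$$\mathrm d\widehat y_t=(-\tfrac12\widehat y_t+u_t)\,\mathrm dt+\mathrm dw_t,\quad\widehat y_0=y_0,\qquad\mathcal R=\int_0^{\bar T}\|u_t-r_t(\widehat y_t)\|^2\mathrm dt.$$
A path solver is *causal* if, for each target, $u_t$ is a progressively measurable functional of $\widehat y_{[0,t]}$. We denote the law of its path by $\widehat{\mathsf P}$.

PIADM-SDE is causal. The score it uses on a step depends only on earlier noise, and that noise can be recovered from the path by induction over the steps. The residual is the Girsanov term estimated in [1, Appendix B]. By the chain rule, that proof gives $\mathrm{KL}(\mathsf P\|\widehat{\mathsf P})\lesssim\delta^2$, which implies its bound at the final time.

Endpoint accuracy is the weaker requirement. If $r_t$ is $Le^{-(T-t)}$-Lipschitz, then (2.2), Cauchy–Schwarz and Grönwall's inequality give
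$$\sup_t\|\widehat y_t-y_t\|\le e^L\sqrt{\mathcal R}.\tag{2.3}$$

Classical lower bounds for strong approximation [14, 15] limit what the solver may observe about $w$. Here $w$ is fully known, and only the score is hidden.

### 2.3 Time and Space Complexity

As in the theorems of [1], the *time* of a solver is its number of rounds of simultaneous queries, and its *space* is $d$ times the largest number of queries in a round. A solver making $n$ queries thus satisfies
$$\text{time}\times\text{space}\ge nd.\tag{2.4}$$

## 3 Main Results

Section 3.1 gives the lower bounds. Section 3.2 gives an algorithm that matches the endpoint bound.

### 3.1 Lower Bounds

#### 3.1.1 Construction

Let $Z_1,Z_2$ be independent standard normals, and let $\mu$ be the skew-normal law [16] of
$$|Z_1|+\sqrt{2/\pi}\,(Z_2-1).$$
It has mean zero and variance one. For $U\in SO(d)$, the target $p^U$ is the image of $\mu^{\otimes d}$ under $U$. Its relative score is
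$$r_t(x)=U\rho_t(U^\top x),\tag{3.1}$$
where $\rho_t$ is a known, strictly convex scalar function applied coordinatewise. Only the rotation is unknown.

#### 3.1.2 Assumptions

These targets meet the hypotheses of [1, Theorem 3.3]. They have covariance $I_d$. By Lemma B.1,
$$\tfrac35I_d\preceq-\nabla^2\log p_s\preceq\tfrac\pi2I_d\qquad(s\ge0),$$
and $r_t$ is $e^{-(T-t)}$-Lipschitz.

That theorem also asks for a bounded learned score. Project the exact score onto a ball of radius $O(\sqrt{d+\log(T/\delta_2)})$. The result is $2$-Lipschitz, and it has $L^2$ error at most $\delta_2$ by Gaussian concentration. It can be evaluated with one exact query, so our lower bounds also hold for this oracle.

#### 3.1.3 Theoretical Guarantees

In each statement, $c>0$ is an absolute constant, independent of $T$ and $\eta$.

**Theorem 3.1 (Residual).** *Let $1\le n\le cd$. For every path solver making at most $n$ queries, there is a target $p^U$ on which*
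$$\mathbb P(\mathcal R\ge cd/n)\ge0.9.$$

**Corollary 3.2 (Path laws).** *For every causal solver making at most $cd$ queries, where $cd\ge1$, there is a target $p^U$ with $\mathrm{TV}(\mathsf P,\widehat{\mathsf P})\ge3/4$. Hence guaranteeing $\mathrm{KL}(\mathsf P\|\widehat{\mathsf P})\le1$ requires $\text{time}\times\text{space}=\Omega(d^2)$.*

**Theorem 3.3 (Endpoint).** *Let $1\le n\le cd$. For every endpoint solver making at most $n$ queries, there is a target $p^U$ on which*
$$\mathbb P\big(\|\widehat y-y_{\bar T}\|\ge c\sqrt d\,n^{-3/2}\big)\ge0.9.$$
*Hence root-mean-square error $\delta\in[1/d,1]$ requires $\text{time}\times\text{space}=\Omega(d^{4/3}\delta^{-2/3})$.*

The difficulty comes from the noise, as the next statement shows.

**Proposition 3.4 (Probability flow ODE).** *Fix an integer $q\ge1$ and let $\delta\in(0,1]$. On every $p^U$, the endpoint of the probability flow ODE started at $y_0$ can be computed to root-mean-square error $\delta$ with $O_q\big(T(T\sqrt d/\delta)^{1/q}\big)$ sequential queries. If $T\ge\log(d\delta^{-2})$, the output law is within $O(\delta)$ of $p_\eta$ in $W_2$.*

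**Remark 3.5.** The lower bounds hold even if the solver can multiply vectors by $U$ and $U^\top$ directly. Up to constants, they therefore also cover oracles for log-densities, directional derivatives of the score of fixed order, exact ODE flow maps, and exact samples from reverse transition kernels. Each of these costs $O(1)$ such products.

#### 3.1.4 Proof Sketch

The proofs are in Appendix B. Draw $U$ uniformly. After $n$ queries, $U^\top$ is known on a subspace $V$ of dimension $O(n)$ and is uniformly random on $V^\perp$. This conditioning idea comes from message passing and matrix–vector lower bounds [17, 18]. The rest of the argument has three parts.

1. The $k$-th principal component of a Brownian path in $\mathbb R^d$ has energy of order $d/k^2$. Any choice of $V$ misses order $n$ components of energy $d/n^2$.
2. The slopes $\rho_t'$ differ between hidden coordinates, so the response of the score to the missed part of the path is unpredictable. The residual is at least of the order of the sum of the missed energies, which is $d/n$.
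3. Each hidden coordinate of the endpoint is a *convex* functional of the noise, so its second-order response cannot cancel. Its conditional variance is at least of order $d^{-2}$ times the sum of the squared missed energies, which gives $n^{-3}$.

Parts 2 and 3 use the same variance inequality on the sphere, Lemma A.3.

### 3.2 Matching Upper Bound

#### 3.2.1 Algorithm

Let $r_t^\theta(x)=s_t^\theta(x)+x$, where $s_t^\theta$ is the learned score. Set $\epsilon=\bar T/M\le1$ and $t_j=j\epsilon$. Like other schemes of strong order $3/2$ [19, 20, 21], ours uses the time integral of the noise:
$$v_j=\frac{\sqrt3}{\epsilon}\int_0^\epsilon(w_{t_j+\tau}-w_{t_j})\,\mathrm d\tau\sim\mathcal N(0,\epsilon I_d).$$
Define
$$\Gamma_j(y)=2\sinh(\epsilon/2)\,r^\theta_{t_j}(y)+\frac{\epsilon}{2\sqrt3}\Big[r^\theta_{t_{j+1}}(y+v_j)-r^\theta_{t_{j+1}}(y-v_j)\Big].$$

**Algorithm 1.**

1. Set $\widehat y^{(0)}_j=g_{t_j}$ for $0\le j\le M$.
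2. For $k=0,\dots,K-1$, evaluate all $\Gamma_i(\widehat y_i^{(k)})$ in parallel and set
$$\widehat y^{(k+1)}_j=g_{t_j}+\sum_{i<j}e^{-(j-1-i)\epsilon/2}\,\Gamma_i(\widehat y^{(k)}_i).$$
3. Return $\widehat y=\widehat y^{(K)}_M$.

The time is $K$ and the space is $3dM$.

#### 3.2.2 Assumptions

**Assumption 3.1 (Accuracy).** With $\mathsf e_j^2=\mathbb E\|(r^\theta_{t_j}-r_{t_j})(\bar x_{t_j})\|^2$, we have $\sum_{j=0}^M\epsilon\,\mathsf e_j^2\le\delta_2^2$.

**Assumption 3.2 (Normalization).** The law $p_0$ has mean zero and covariance $I_d$.

**Assumption 3.3 (Lipschitz scores).** Both $r_t$ and $r_t^\theta$ are $Le^{-(T-t)}$-Lipschitz.

On a bounded horizon, Assumption 3.3 just says that both scores are Lipschitz. The decay factor, which [1] does not require, keeps the amplification of pathwise errors bounded as $T$ grows. The assumption holds for the exact scores of all smooth strongly log-concave targets, with $L$ depending only on the two curvature bounds. For $p^U$ it holds with $L=1$.

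#### 3.2.3 Theoretical Guarantees

**Theorem 3.6.** *Under Assumptions 3.1–3.3, with constants depending only on $L$,*
$$\mathbb E\|\widehat y-y_{\bar T}\|^2+W_2^2(\mathrm{Law}(\widehat y),p_\eta)\lesssim de^{-T}+d\epsilon^3T+\delta_2^2+d\Big(\frac{(4L)^K}{K!}\Big)^2.$$
*For $\delta_2\lesssim\delta\le1$, the right side is $O(\delta^2)$ with*
$$T=3+\log(d\delta^{-2}),\qquad M=\Theta(T^{4/3}d^{1/3}\delta^{-2/3}),\qquad K=O(T/\log T).$$

Each round can be split into smaller batches. Theorems 3.3 and 3.6 therefore determine the optimal time up to logarithms at every space budget, starting from the sequential budget $d$.

#### 3.2.4 Proof Sketch

Appendix C contains the proof. Along the reverse SDE, the rescaled score is a martingale, so the first term of $\Gamma_j$ has the correct conditional mean. The second term is odd in $v_j$ and removes the leading fluctuation. What remains depends on increments of the Jacobian. The martingale part of the Jacobian is bounded, so these increments can be summed without assumptions on higher derivatives.

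## 4 Discussion and Conclusion

For smooth diffusion models, the optimal time–space product is $\widetilde\Theta(d^2)$ for causal simulation in path-space KL, and $\widetilde\Theta(d^{4/3})$ for reproducing the endpoint. Picard iteration attains both in polylogarithmic time, while sequential solvers need $\Omega(d)$ and $\Omega(d^{1/3})$ steps respectively.

We do not prove a lower bound for sampling the final law alone, and Proposition 3.4 shows that our targets are easy for that task in $W_2$. Corollary 3.2 does show that any polynomial improvement of the space in [1, Theorem 3.3] must give up either causality or closeness of the path laws.

Our bounds stop at $n\asymp d$, because a single Hessian at a generic point reveals the hidden basis. The optimal dependence of the path-space cost on small $\delta$ remains open, as does the exact number of rounds needed at polynomial space.

## References

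[1] H. Chen, Y. Ren, L. Ying, G. M. Rotskoff. Accelerating diffusion models with parallel sampling: inference at sub-linear time complexity. NeurIPS, 2024.

[2] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[3] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[4] A. Shih et al. Parallel sampling of diffusion models. NeurIPS, 2023.

[5] H. Zhou, M. Sugiyama. Parallel simulation for log-concave sampling and score-based diffusion models. ICML, 2025.

[6] S. Gupta, L. Cai, S. Chen. Faster diffusion sampling with randomized midpoints: sequential and parallel. ICLR, 2025.

[7] Y. Jiao, G. Li. Instance-dependent convergence theory for diffusion models. Preprint, 2024.

[8] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[9] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

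[10] Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166.

[11] E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.

[12] S. Chen et al. Sampling is as easy as learning the score. ICLR, 2023.

[13] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

[14] J. M. C. Clark, R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*, Springer, 1980.

[15] Y. Cao, J. Lu, L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. Commun. Math. Sci., 2021.

[16] A. Azzalini. A class of distributions which includes the normal ones. Scand. J. Statist., 1985.

[17] S. Rangan, P. Schniter, A. K. Fletcher. Vector approximate message passing. IEEE Trans. Inf. Theory, 2019.

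[18] S. Chewi et al. Query lower bounds for log-concave sampling. FOCS, 2023.

[19] A. Rößler. Runge–Kutta methods for the strong approximation of solutions of stochastic differential equations. SIAM J. Numer. Anal., 2010.

[20] J. Foster, G. dos Reis, C. Strange. High order splitting methods for SDEs satisfying a commutativity condition. SIAM J. Numer. Anal., 2024.

[21] E. Pfarr, R. Timofte, F. Werner. Stochastic sampling for generative diffusion models: from Euler–Maruyama to higher-order schemes. arXiv:2601.18425.

[22] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

[23] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.

[24] M. R. Sampford. Some inequalities on Mill's ratio and related functions. Ann. Math. Statist., 1953.

[25] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

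[26] G. Conforti, A. Durmus, M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. SIAM J. Math. Data Sci., 2025.

## A Mathematical Background

### A.1 Notations

The letters $c,C$ denote positive absolute constants that may change between lines, and $c(b)>0$ depends only on $b$. The traceless part of a symmetric operator $H$ is $H^\circ$. The all-ones vector is $\mathbf 1$.

The last unit time interval is $\mathcal I=[\bar T-1,\bar T]$. The measure $\nu(\mathrm dt)=e^{-(T-t)}\mathrm dt$ on $[0,\bar T]$ has mass at most one, and $\|\cdot\|_\nu$ is its $L^2$ norm.

### A.2 Preliminaries

We use four standard facts.

- **(F1)** If $f$ is $\Lambda$-Lipschitz on $SO(D)$ in Frobenius norm, its variance under Haar measure is at most $C\Lambda^2/D$ [22, Chapter 5].
- **(F2)** On the unit sphere of $\mathbb R^D$, $\mathbb E\|\nabla_Sf\|^2\ge(D-1)\operatorname{Var}f$, where $\nabla_S$ is the tangential gradient.
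- **(F3)** For $k\le d$, the least singular value of a $d\times k$ standard Gaussian matrix is at least $\sqrt d-\sqrt k-a$ with probability at least $1-e^{-a^2/2}$ [23].
- **(F4)** Let $\varphi,\Phi$ be the standard normal density and distribution function. Then $\lambda=\varphi/\Phi$ satisfies $-1<\lambda'<0$ and $\lambda''>0$ [24].

### A.3 Helper Lemmas

**Lemma A.1 (Conditioning).** *Let $U$ be Haar on $SO(d)$ and independent of an algorithm's input and seed. Suppose the algorithm adaptively evaluates at most $m\le d-3$ products $Ux$ or $U^\top x$. After adding dummy products, its transcript $\mathcal T$, which includes the input and seed, determines an $m$-dimensional subspace $V$ and a matrix $U_0\in SO(d)$ with the following property. Given $\mathcal T$, we have $U=OU_0$, where $O$ is Haar among rotations fixing $V$ pointwise.*

*Proof.* Use induction on the number of products. The product $U^\top x$ reveals $U^\top$ at $x$, and the product $z=Ux$ reveals $U^\top$ at $z$. In either case we condition a uniform element of a coset on the image or preimage of a vector determined by the past. By invariance, the result is uniform on a coset of the stabilizer. Each product enlarges $V$ by at most one dimension, and dummy products bring the dimension to $m$. ∎

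**Lemma A.2.** *If $f\ge0$ is $\Lambda$-Lipschitz on $SO(D)$ and $\mathbb Ef^2\ge A$, then $\mathbb P(f^2\le A/8)\le C\Lambda^2/(DA)$.*

*Proof.* If $\operatorname{Var}f\ge A/2$, then (F1) makes the right side at least one. Otherwise $\mathbb Ef\ge2\sqrt{A/8}$. Chebyshev's inequality bounds the probability by $8\operatorname{Var}f/A$, and (F1) applies. ∎

**Lemma A.3 (Variance on the sphere).** *Let $G\in C^2(\mathbb R^D)$. Let $\theta$ be uniform on the unit sphere, and let $\zeta$ have density proportional to $1-\|z\|^2$ on the unit ball. With $H=\mathbb E\nabla^2G(\zeta)$,*
$$\operatorname{Var}G(\theta)\ge\frac{\|H^\circ\|_F^2}{2D(D+2)}.$$

*Proof.* Let $A$ be symmetric and traceless. Two integrations by parts give
$$\int_{\|z\|=1}G\,z^\top Az=\int_{\|z\|\le1}\nabla G\cdot Az=\frac12\int_{\|z\|\le1}(1-\|z\|^2)\operatorname{tr}(A\nabla^2G).$$
Thus $\mathbb E[G(\theta)\,\theta^\top A\theta]=c_D\operatorname{tr}(AH)$, where $c_D$ depends only on $D$.

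The variable $\theta^\top A\theta$ has mean zero and second moment $2\|A\|_F^2/(D(D+2))$. Testing the identity on $G(z)=z^\top Az$ gives $c_D=1/(D(D+2))$. Now take $A=H^\circ$ and apply Cauchy–Schwarz. ∎

## B Details of the Lower Bounds

We prove Theorems 3.1 and 3.3 for Haar-distributed $U$. Averaging then gives a fixed hard target. By (3.1), each query costs two products in Lemma A.1. We write $P$ for the projection onto $V^\perp$ and $D=d-m$. Taking $c$ small in $1\le n\le cd$ makes $d$ as large, and $n/d$ as small, as needed.

### B.1 The Scalar Process

**Lemma B.1.** *For $t\le T$ and $x\in\mathbb R$, we have $1-\frac\pi2\le\rho_t'(x)\le\frac25$ and*
$$|\rho_t'(x)|\le e^{-(T-t)},\qquad|\rho_t(x)|\le e^{-(T-t)}(1+|x|),\qquad0<\rho_t''(x)\le Ce^{-(T-t)}.$$
*Moreover, $\rho_t''(x)\ge c(b)$ for $t\in\mathcal I$ and $|x|\le b$.*

*Proof.* Put $a=e^{-(T-t)/2}$ and
$$\sigma^2=1-(1-\tfrac2\pi)a^2,\qquad\omega^2=1+\tfrac2\pi a^2,\qquad\beta=\frac a{\sigma\omega},\qquad\tilde x=x+a\sqrt{2/\pi}.$$
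The scalar marginal at forward time $T-t$ is the law of $a|Z_1|+\sigma Z_2-a\sqrt{2/\pi}$. Its density is $\frac2\omega\varphi(\tilde x/\omega)\Phi(\beta\tilde x)$. Hence
$$\rho_t(x)=x-\tilde x/\omega^2+\beta\lambda(\beta\tilde x).\tag{B.1}$$
Since $\omega^{-2}+\beta^2=\sigma^{-2}$, (F4) gives $1-\sigma^{-2}<\rho_t'<1-\omega^{-2}$. Both bounds on $\rho_t'$ follow. The function $\rho_t$ has mean zero under a centered law of variance one, so $|\rho_t(0)|\le a^2$.

Finally, $\rho_t''=\beta^3\lambda''(\beta\tilde x)>0$. The number $\lambda''(z)$ is the third central moment of the density proportional to $e^{zv-v^2/2}$ on $v>0$. This density is log-concave with variance $1+\lambda'(z)<1$, so $\lambda''\le C$. The last claim follows by compactness, because $T-t\le2$ on $\mathcal I$. ∎

For a continuous scalar path $f$, let $X(f)$ be the solution of
$$x_t=f_t+\int_0^te^{-(t-s)/2}\rho_s(x_s)\,\mathrm ds.$$
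Put $F(f)=X_{\bar T}(f)-f_{\bar T}$ and $N(f)=\|f\|_\nu+\sup_{\mathcal I}|f|$. Lemma B.1 and Grönwall's inequality give
$$\sup_t|X_t(f)-f_t|\le e(1+\|f\|_\nu),\qquad|F(f)-F(\tilde f)|\le e\|f-\tilde f\|_\nu.\tag{B.2}$$

The paths $g^i=\langle Ue_i,g\rangle$ are independent stationary scalar Ornstein–Uhlenbeck processes. By (2.2), the coordinates of $\chi_t=U^\top y_t$ are $\chi^i=X(g^i)$. In particular,
$$\mathbb EN(g^i)\le C,\qquad\mathbb E(\chi^i_t)^2\le C.\tag{B.3}$$

**Lemma B.2.** *There is an absolute $c_0>0$ such that, with probability at least $1-2e^{-cd}$,*
$$\operatorname{dist}\big(\rho_t'(\chi_t),\mathbb R\mathbf 1\big)\ge2c_0\sqrt d\qquad\text{for all }t\in\mathcal I.$$

*Proof.* By (B.3), $|\chi^i_{\bar T-2}|\le C$ with probability at least $1/2$. Start a Brownian motion from any such point. With probability at least $c$, it stays in $[-C-3,C+3]$ for two units of time and above $1$ throughout the second unit. The drift of $\chi^i$ is uniformly bounded on this spatial interval. Girsanov's theorem therefore gives $\mathbb P(\inf_{\mathcal I}\chi^i\ge1)\ge c$. Likewise, $\mathbb P(\sup_{\mathcal I}\chi^i\le-1)\ge c$.

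By Hoeffding's inequality, with the stated probability there are at least $cd$ coordinates of each kind. By Lemma B.1, the slopes at two coordinates of different kinds differ by at least $2c(1)$ throughout $\mathcal I$. ∎

### B.2 The Spectrum of the Noise

Given $m\le d/8$, divide $\mathcal I$ into $k=2m$ equal intervals $\mathcal I_j$. Let $\psi_j$ equal $-\sqrt k$ on the left half of $\mathcal I_j$, $\sqrt k$ on its right half, and zero elsewhere. These functions are orthonormal and have mean zero. Define
$$\gamma_j=\int\psi_j(t)w_t\,\mathrm dt,\qquad B=\sum_{j=1}^k\gamma_j\gamma_j^\top,\qquad Q=\int g_tg_t^\top\,\nu(\mathrm dt).$$
Integration by parts gives $\gamma_j=\int\Psi_j\,\mathrm dw$, where $\Psi_j$ is a tent function on $\mathcal I_j$ with $\int\Psi_j^2=1/(12k^2)$.

**Lemma B.3.**

*(a) With probability at least $1-e^{-d/32}$, for every orthogonal projection $P$ of corank $m$, the matrix $PBP$ has at least $m$ eigenvalues of size at least $d/(768m^2)$.*

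*(b) With probability at least $0.99$, every orthogonal projection $P$ annihilating the top $2n$ eigenvectors of $Q$ satisfies $\operatorname{tr}(PQP)\le400d/n$ and $\|PQP\|_{\rm op}\le400d/n^2$.*

*Proof.* (a) The $\gamma_j$ are independent with law $\mathcal N(0,I_d/(12k^2))$. By (F3) with $a=\sqrt d/4$, the matrix $B$ has $2m$ eigenvalues of size at least $d/(192k^2)$. Apply Cauchy interlacing.

(b) Set $x=e^{-(\bar T-t)/2}$ and $t^+=\bar T+2\log(\lceil nx\rceil/n)\in[t,\bar T]$. The point $t^+$ takes at most $n$ values, and
$$\mathbb E\|g_t-g_{t^+}\|^2\le d(t^+-t)\le\frac{2d}{nx}.$$
Let $q_1\ge q_2\ge\cdots$ be the eigenvalues of $Q$. Comparing with the span of the vectors $g_{t^+}$ gives
$$\mathbb E\sum_{j>n}q_j\le\int\mathbb E\|g_t-g_{t^+}\|^2\,\nu(\mathrm dt)\le\frac{4d}n.$$
Now use Markov's inequality and $nq_{2n}\le\sum_{j>n}q_j$. ∎

### B.3 The Residual Bound

*Proof of Theorem 3.1.* Let $m_1\le m_0$ be large absolute constants, chosen below, and put $m=2n+m_0$. Divide $\mathcal I$ into $m_1$ equal pieces. After the solver stops, also evaluate $U^\top\widehat y_\tau$ at the left endpoint $\tau$ of each piece. Apply Lemma A.1.

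**Step 1: an event determined by the transcript.** Let $E=U^\top V^\perp$, with projection $P_E$. Let $\zeta$ be the random vector of Lemma A.3 in $E$. Define
$$a_t=U^\top(I_d-P)\widehat y_t,\qquad\ell_t=\|P\widehat y_t\|,\qquad\kappa_t=\mathbb E_\zeta\,\rho_t'(a_t+\ell_t\zeta)\in\mathbb R^d.$$
All of these are determined by $\mathcal T$. Let $\mathcal G$ be the event that
$$\int_{\mathcal I}\|\widehat y_t\|^2\mathrm dt\le Cd,\qquad\int_{\mathcal I}\ell_t^2\,\mathrm dt\ge\frac d{2000m},\qquad\inf_{t\in\mathcal I}\operatorname{dist}(\kappa_t,\mathbb R\mathbf 1)\ge c_0\sqrt d.\tag{B.4}$$
We claim that $\mathbb P(\{\mathcal R\le d/m\}\setminus\mathcal G)\le0.05$.

With probability at least $0.95$, the conclusions of Lemmas B.2 and B.3(a) hold together with
$$\int_{\mathcal I}\|y_t\|^2\mathrm dt\le Cd,\qquad\sup_{t\in\mathcal I}\|w_t-w_{\tau(t)}\|\le C\sqrt d\,m_1^{-1/4}.$$
Here $\tau(t)$ is the left endpoint of the piece containing $t$. The first bound uses (B.3). The second uses Doob's $L^4$ inequality on each piece and a union bound.

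Suppose also that $\mathcal R\le d/m$. Then (2.3) gives $\|\widehat y_t-y_t\|\le e\sqrt{d/m}$, which proves the first condition in (B.4). By Lemma B.1, the drift $b_t=u_t-\widehat y_t/2$ then satisfies $\int_{\mathcal I}\|b_t\|^2\mathrm dt\le Cd$.

Since $\int\psi_j\widehat y_t\,\mathrm dt=\gamma_j+\int\Psi_jb_t\,\mathrm dt$, Bessel's inequality gives
$$\int_{\mathcal I}\ell_t^2\,\mathrm dt\ge\frac12\operatorname{tr}(PBP)-\frac1{12k^2}\int_{\mathcal I}\|b_t\|^2\mathrm dt\ge\frac d{1536m}-\frac{Cd}{m^2}.$$
This proves the second condition when $m_0$ is large.

For the third condition, $\widehat y_{\tau(t)}\in V$ implies $\ell_t\le\|\widehat y_t-\widehat y_{\tau(t)}\|\le C\sqrt d\,m_1^{-1/4}$. As $\rho_t''$ is bounded,
$$\|\kappa_t-\rho_t'(\chi_t)\|\le C\big(2\ell_t+\|\widehat y_t-y_t\|\big)\le c_0\sqrt d$$
for large $m_1$ and $m_0$. Lemma B.2 completes the claim.

**Step 2: the conditional mean.** Fix a transcript in $\mathcal G$ and a time $t\in\mathcal I$ with $\ell_t>0$. The vector $\theta=U^\top P\widehat y_t/\ell_t$ is uniform on the unit sphere of $E$. We have $r_t(\widehat y_t)=Uq$, where $q=\rho_t(a_t+\ell_t\theta)$.

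Let $q^\perp$ be the component of $q$ in $E\cap\theta^\perp$, and condition further on $\theta$. Then $u_t$ and $U(q-q^\perp)$ are fixed. By Lemma A.1, $Uq^\perp$ has mean zero and norm $\|q^\perp\|$. Therefore
$$\mathbb E\big[\|u_t-r_t(\widehat y_t)\|^2\mid\mathcal T\big]\ge\mathbb E_\theta\|q^\perp\|^2.\tag{B.5}$$

For $z\in E$, set
$$S(z)=\sum_{i=1}^d\int_0^{(a_t+\ell_tz)_i}\rho_t(x)\,\mathrm dx.$$
Its tangential gradient at $\theta$ is $\ell_tq^\perp$. Its averaged Hessian on $E$ is $H=\ell_t^2P_E\operatorname{diag}(\kappa_t)P_E$.

Write $H^\circ=\ell_t^2P_EAP_E$, where $A=\operatorname{diag}(\kappa_t)-\alpha I_d$ for some $\alpha\in[-1,1]$. Then $\|A\|_{\rm op}\le2$, and
$$\|P_EAP_E\|_F^2\ge\|A\|_F^2-2\|(I_d-P_E)A\|_F^2\ge c_0^2d-8m\ge c_0^2d/2.$$
By (F2) and Lemma A.3,
$$\mathbb E_\theta\|q^\perp\|^2\ge\frac{D-1}{\ell_t^2}\cdot\frac{\ell_t^4\,c_0^2d/2}{2D(D+2)}\ge c\,\ell_t^2.$$
Put $f(U)^2=\int_{\mathcal I}\|u_t-U\rho_t(U^\top\widehat y_t)\|^2\mathrm dt$, which is at most $\mathcal R$. Integrating (B.5) and using (B.4) gives $\mathbb E[f^2\mid\mathcal T]\ge c_1d/m$ for an absolute $c_1\in(0,1]$.

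**Step 3: concentration.** With the transcript fixed, Lemma B.1 and the first condition in (B.4) show that $f$ is $C\sqrt d$-Lipschitz in $U$. On $\mathcal G$, Lemma A.2 gives
$$\mathbb P\big(f^2\le c_1d/(8m)\mid\mathcal T\big)\le Cm/d\le0.05.$$
Together with Step 1, this shows $\mathbb P(\mathcal R\le c_1d/(8m))\le0.1$. Finally, $m\le(2+m_0)n$. ∎

*Proof of Corollary 3.2.* For a small enough constant in the query budget, Theorem 3.1 gives a target with $\mathbb P(\mathcal R\ge24)\ge0.9$. On the canonical path space, set $a_t=u_t(z)-r_t(z_t)$. Let $\tau$ be the first time that $\int_0^t\|a_s\|^2\mathrm ds$ reaches $24$, or $\bar T$ if it never does. Define
$$Z=\int_0^\tau\big\langle a_t,\ \mathrm dz_t-(-\tfrac12z_t+r_t(z_t))\,\mathrm dt\big\rangle.$$
Approximation by simple integrands gives one version of $Z$ valid under both path laws.

Under $\mathsf P$, $Z$ is the final value of a continuous martingale with quadratic variation at most $24$. So $\mathsf P(Z\ge12)\le e^{-3}$. Under $\widehat{\mathsf P}$, it equals $\int_0^\tau\|a_t\|^2\mathrm dt$ plus such a martingale. So $\widehat{\mathsf P}(Z\ge12)\ge0.9-e^{-3}$.

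The total variation distance thus exceeds $3/4$, and Pinsker's inequality gives $\mathrm{KL}\ge9/8$. The time–space bound follows from (2.4). ∎

### B.4 The Endpoint Bound

For a fixed input, define $G(v)=F(\langle v,g\rangle)$ on $\mathbb R^d$. By (2.2),
$$y_{\bar T}=g_{\bar T}+\sum_{i=1}^dG(Ue_i)\,Ue_i.\tag{B.6}$$

**Lemma B.4 (Convexity).** *The function $G$ is $C^2$, and $0\preceq\nabla^2G\preceq CQ$. If $N(\langle v,g\rangle)\le b$, then $\nabla^2G(v)\succeq c(b)B$.*

*Proof.* Smoothness follows from the smooth dependence of ODE solutions on parameters. Let $x=X(\langle v,g\rangle)$, and let $h$ be its derivative in a direction $\xi\in\mathbb R^d$. Then
$$h_t=\langle\xi,g_t\rangle+\int_0^te^{-(t-s)/2}\rho_s'(x_s)h_s\,\mathrm ds.\tag{B.7}$$
Grönwall's inequality gives $\|h\|_\nu^2\le(1+e)^2\,\xi^\top Q\xi$. Differentiating once more and solving the resulting linear ODE gives
$$\xi^\top\nabla^2G(v)\xi=\int_0^{\bar T}\exp\Big(\int_t^{\bar T}\big(\rho_s'(x_s)-\tfrac12\big)\mathrm ds\Big)\,\rho_t''(x_t)\,h_t^2\,\mathrm dt.$$
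The integrand is nonnegative and the exponential is at most $e$. With Lemma B.1, this proves the first claim.

For the second claim, (B.2) bounds $|x_t|$ on $\mathcal I$ in terms of $b$, and the exponential is at least $e^{-3/2}$ there. So the integral is at least $c(b)\|h\|^2_{L^2(\mathcal I)}$. By (B.7),
$$\mathrm dh_t=\big(\rho_t'(x_t)-\tfrac12\big)h_t\,\mathrm dt+\mathrm d\langle\xi,w_t\rangle.$$
Hence, on $\mathcal I$, the path $\langle\xi,w\rangle$ differs from a constant by a function of $L^2$ norm at most $\frac52\|h\|_{L^2(\mathcal I)}$. The $\psi_j$ have mean zero, so Bessel's inequality yields $\xi^\top B\xi\le\frac{25}4\|h\|^2_{L^2(\mathcal I)}$. ∎

*Proof of Theorem 3.3.* After the solver stops, also apply $U^\top$ to $\widehat y-g_{\bar T}$ and to the top $2n$ eigenvectors of $Q$. Use Lemma A.1 with $m=4n+1$. The vector $z=U^\top(\widehat y-g_{\bar T})$ is determined by $\mathcal T$, and (B.6) gives
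$$\|\widehat y-y_{\bar T}\|^2=\sum_i\big(G(Ue_i)-z_i\big)^2=:f(U)^2.$$
Set $N_i=\mathbb E[N(g^i)\mid\mathcal T]$. By (B.3) and Markov's inequality, with probability at least $0.95$ we have $\sum_iN_i\le C_1d$ and both conclusions of Lemma B.3. These conditions are determined by $\mathcal T$. Fix such a transcript.

**Step 1: good coordinates.** Write $Ue_i=\alpha_i+\ell_i\theta_i$. Here $\alpha_i\in V$ is known, $\ell_i^2=1-\|\alpha_i\|^2$, and $\theta_i$ is uniform on the unit sphere of $V^\perp$. Since $\sum_i\|\alpha_i\|^2=m$, at most $2m\le d/4$ indices have $\ell_i^2<1/2$. At most $d/4$ indices have $N_i>4C_1$. Call the remaining indices good. There are at least $d/2$ of them.

**Step 2: the conditional mean.** Fix a good index $i$, and let $\zeta$ be the random vector of Lemma A.3 in $V^\perp$. The function
$$s\mapsto\mathbb E_{\theta_i}N(\langle\alpha_i+s\ell_i\theta_i,g\rangle)$$
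is convex and even. On $[0,1]$ it is therefore at most its value $N_i$ at $s=1$. As $\zeta$ is rotationally invariant and lies in the unit ball, Markov's inequality gives
$$\mathbb P_\zeta\big(N(\langle\alpha_i+\ell_i\zeta,g\rangle)\le8C_1\big)\ge\tfrac12.$$
By Lemma B.4, the averaged Hessian $H_i=\ell_i^2P\,\mathbb E_\zeta[\nabla^2G(\alpha_i+\ell_i\zeta)]\,P$ satisfies
$$c\,PBP\preceq H_i\preceq C\,PQP.$$
Regard $H_i$ as an operator on $V^\perp$. For small $n/d$, Lemma B.3 gives
$$\|H_i^\circ\|_F^2=\|H_i\|_F^2-\frac{(\operatorname{tr}H_i)^2}D\ge\frac{cd^2}{n^3}-\frac{Cd}{n^2}\ge\frac{cd^2}{2n^3}.$$
Lemma A.3 now shows that $\operatorname{Var}(G(Ue_i)\mid\mathcal T)\ge cn^{-3}$. Summing over good indices yields $\mathbb E[f^2\mid\mathcal T]\ge c_2d/n^3$.

**Step 3: concentration.** Any two rotations $U,\tilde U$ consistent with the transcript satisfy $(U-\tilde U)^\top=(U-\tilde U)^\top P$. By (B.2),
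$$|f(U)-f(\tilde U)|^2\le e^2\operatorname{tr}\big((U-\tilde U)^\top PQP(U-\tilde U)\big)\le\frac{Cd}{n^2}\|U-\tilde U\|_F^2.$$
Lemma A.2 gives
$$\mathbb P\big(f^2\le c_2d/(8n^3)\mid\mathcal T\big)\le Cn/d\le0.05,$$
which proves the probability bound.

Root-mean-square error $\delta$ therefore requires $n=\Omega(\min\{d,(d\delta^{-2})^{1/3}\})$. Now apply (2.4). ∎

### B.5 The Probability Flow ODE

*Proof of Proposition 3.4.* Use an explicit Runge–Kutta method of order $q$, with nodes in $[0,1]$ and step $\epsilon\le1$. By (3.1), in the hidden basis it solves each equation $\dot x=\frac12\rho_t(x)$ separately.

We have $\lambda'=-\lambda(x+\lambda)$ and $0<\lambda\le1+|x|$. So by (B.1), every partial derivative of $\rho$ in $(t,x)$ grows at most polynomially in $x$, uniformly in $t\le T$. By Lemma B.1, the exact solution and the stages started from it are bounded by $C_q(1+|x_0|)$. Each local error is thus at most $C_q\epsilon^{q+1}(1+|x_0|)^{C_q}$.

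The Lipschitz constants of $\rho_t$ have integral at most one, so these errors are amplified by at most $C_q$. Summing over steps and over the Gaussian initial coordinates gives root-mean-square error at most $C_qT\sqrt d\,\epsilon^q$. This proves the query bound.

The exact flow is $e^{1/2}$-Lipschitz and carries $p_T$ to $p_\eta$. The $W_2$ claim follows from $W_2^2(p_T,\mathcal N(0,I_d))\le2de^{-T}$. ∎

## C Details of the Upper Bound

Constants in this appendix depend on $L$. We write $\|\cdot\|_2$ for the root-mean-square norm.

### C.1 Auxiliary Process

Drive $\bar x$ by the same Wiener process as $y$. Couple their initial values, independently of $w$, so that $\|\bar x_0-y_0\|_2^2\le2de^{-T}$. This is possible because the forward process contracts $W_2$ by $e^{-T/2}$. Grönwall's inequality gives
$$\|\bar x_{\bar T}-y_{\bar T}\|_2^2\lesssim de^{-T}.\tag{C.1}$$

Put $R_t=r_t(\bar x_t)$ and $J_t=\nabla r_t(\bar x_t)$. We use martingale identities familiar from stochastic localization [25, 26]. Let $\mathcal L=\frac12\Delta+(r_t-\frac12x)\cdot\nabla$. Differentiating the Fokker–Planck equation gives
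$$(\partial_t+\mathcal L)r=\tfrac12r,\qquad(\partial_t+\mathcal L)\nabla r=\nabla r-(\nabla r)^2.$$
By Itô's formula, $\mathrm dR_t=\frac12R_t\,\mathrm dt+J_t\,\mathrm dw_t$, and
$$\mathcal M_t=J_t-J_0-\int_0^t(J_s-J_s^2)\,\mathrm ds$$
is a local martingale. Assumption 3.3 gives $\|\mathcal M_t\|_F\le(3L+L^2)\sqrt d$, so it is a bounded martingale. Consequently,
$$\Delta_j:=\mathbb E\|\mathcal M_{t_{j+1}}-\mathcal M_{t_j}\|_F^2\qquad\text{satisfies}\qquad\sum_j\Delta_j\lesssim d.\tag{C.2}$$
Also $\mathbb E\|\bar x_t\|^2=d$, and integration by parts gives $\mathbb E\|R_t\|^2=-\mathbb E\operatorname{tr}J_t\le Ld$.

### C.2 Errors within a Step

**Lemma C.1.** *For each $j$,*
$$\Gamma_j(\bar x_{t_j})-\int_0^\epsilon e^{-(\epsilon-\tau)/2}R_{t_j+\tau}\,\mathrm d\tau=b_j+\xi_j,$$
*where $\|b_j\|_2\lesssim\epsilon\,\mathsf e_j$, the $\xi_j$ are martingale differences, and*
$$\|\xi_j\|_2^2\lesssim\epsilon^4d+\epsilon^3\Delta_j+\epsilon^2\mathsf e_{j+1}^2.$$

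*Proof.* Write $t=t_j$ and $W_\tau=w_{t+\tau}-w_t$. Set $b_j=2\sinh(\epsilon/2)\,(r^\theta_t-r_t)(\bar x_t)$. Since $\int_0^\epsilon e^{-(\epsilon-\tau)/2}e^{\tau/2}\mathrm d\tau=2\sinh(\epsilon/2)$, the remainder is
$$\begin{aligned}\xi_j={}&\frac\epsilon{\sqrt3}\Big[\frac{r^\theta_{t+\epsilon}(\bar x_t+v_j)-r^\theta_{t+\epsilon}(\bar x_t-v_j)}2-J_tv_j\Big]\\&+\int_0^\epsilon\Big[J_tW_\tau-e^{-(\epsilon-\tau)/2}\big(R_{t+\tau}-e^{\tau/2}R_t\big)\Big]\mathrm d\tau.\end{aligned}$$
Given the past at time $t$, both lines have mean zero. The first is odd in $v_j$, and the second consists of martingale increments.

Define
$$E_\tau=R_{t+\tau}-e^{\tau/2}R_t-J_tW_\tau=\int_0^\tau\big(e^{(\tau-s)/2}J_{t+s}-J_t\big)\,\mathrm dw_{t+s}.$$
Itô's isometry gives $\|E_\tau\|_2^2\lesssim\epsilon(\epsilon^2d+\Delta_j)$. The second line of $\xi_j$ therefore has second moment $O(\epsilon^5d+\epsilon^3\Delta_j)$.

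For the first line, each of $(\bar x_t,\pm v_j)$ has the law of $(\bar x_t,W_\epsilon)$. So the root-mean-square norm of the bracket is at most
$$\big\|r^\theta_{t+\epsilon}(\bar x_t+W_\epsilon)-e^{\epsilon/2}R_t-J_tW_\epsilon\big\|_2\le L\|\bar x_{t+\epsilon}-\bar x_t-W_\epsilon\|_2+\mathsf e_{j+1}+\|E_\epsilon\|_2.$$
The first term on the right is $O(\epsilon\sqrt d)$ by the moment bounds above. Multiplying by $\epsilon$ and squaring finishes the proof. ∎

### C.3 Overall Error Bound

*Proof of Theorem 3.6.* For every value of $v_j$, the map $\Gamma_j$ is Lipschitz with constant $l_j=2\epsilon Le^{-(T-t_{j+1})}$. Since $\epsilon\le1$, we have $\sum_jl_j\le4L$.

Let $(y_j^*)$ be the fixed point of the triangular iteration in Algorithm 1, and put $D_j=\|y_j^*-\bar x_{t_j}\|_2$. Subtract the integral equation for $\bar x$ and apply Lemma C.1:
$$D_j\le\|y_0-\bar x_0\|_2+\Big\|\sum_{i<j}e^{-(j-1-i)\epsilon/2}(b_i+\xi_i)\Big\|_2+\sum_{i<j}l_iD_i.$$
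By Cauchy–Schwarz and Assumption 3.1, the terms $b_i$ contribute $O(\delta_2)$. By orthogonality and (C.2), the terms $\xi_i$ contribute a second moment of $O(d\epsilon^3T+\delta_2^2)$. The discrete Grönwall inequality gives
$$\max_jD_j^2\lesssim de^{-T}+d\epsilon^3T+\delta_2^2.\tag{C.3}$$

The Picard errors satisfy
$$\|\widehat y_j^{(k+1)}-y_j^*\|_2\le\sum_{i<j}l_i\,\|\widehat y_i^{(k)}-y_i^*\|_2.$$
Iterating produces sums over strictly ordered indices, which gives the classical factorial bound
$$\|\widehat y_M^{(K)}-y_M^*\|_2\le\frac{(4L)^K}{K!}\max_j\|g_{t_j}-y_j^*\|_2\le\frac{(4L)^K}{K!}\Big(2\sqrt d+\max_jD_j\Big).$$
Together with (C.3), this bounds $\|\widehat y-\bar x_{\bar T}\|_2^2$ by the right side of the theorem. The $W_2$ bound follows because $\bar x_{\bar T}\sim p_\eta$. The pathwise bound follows from (C.1).

The stated choices of $T$ and $M$ make the first two error terms $O(\delta^2)$. By Stirling's formula, some $K=O(T/\log T)$ gives $(4L)^K/K!\le e^{-T/2}$, so the last term is $O(\delta^2)$ as well. ∎
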